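# Learning Ill-Conditioned Gaussian Graphical Models from Minipatches: Polynomial-Time Ensembling and the Limits of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minipatch methods learn a Gaussian graphical model on $M$ nodes from observations on small subsets of the nodes. Their guarantees require bounded eigenvalues and a weak effect of the unsampled nodes. Without these conditions, three questions arise: i) can the minipatches be combined efficiently; ii) how many are needed; iii) can informative ones be chosen efficiently?

Our main result answers the first question. Let each of $N$ observations be seen on an arbitrary node set, chosen independently of the data, and let $\kappa$ bound the condition number. In time polynomial in $N$, $M$ and $\log\kappa$, we fit the marginal laws of these observations with average squared total variation error $\tilde O(M^2\min\{\log\kappa,M^2\}/N)$. The estimate yields the exact graph whenever each node is observed together with all its neighbors $\tilde O(M^4/\rho^4)$ times, where $\rho$ is the minimum edge strength.

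For the other two questions, each minipatch has at most $m$ nodes and uses fresh observations. For fixed degree $d$, fixed $\rho\le1/2$ and $m\ge 2d+2$, the optimal number of adaptively chosen minipatches is $\tilde\Theta((M/m)^2)$. With $r$ rounds and bounded $m>d$, it is $\tilde\Theta(M^{2+(d-1)/r})$ whenever $r$ divides $d-1$. When $d$ may grow and $m$ is any fixed multiple of $d$, no polynomial-time adaptive method succeeds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Index Terms.** Gaussian graphical models, graphical model selection, minipatch ensemble learning, missing data, adaptive sampling.

## I. Introduction

Gaussian graphical models describe conditional dependence in systems such as gene networks and neural populations. Large systems are often handled in pieces, either because the nodes cannot be recorded together or because small problems are cheaper to solve. These systems can also be nearly collinear. Calcium imaging covariances, for example, are commonly modeled as approximately low rank [1].

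The two features interact badly. The graph depends on directions of very small variance, and entrywise errors in a covariance assembled from pieces can swamp those directions. Our goal is to determine what can be learned from pieces when the model is not well conditioned.

Formally, let $X\sim\mathcal N(0,\Sigma)$ on $\mathbb R^M$ and $\Theta=\Sigma^{-1}$. The edges are the pairs $i\ne j$ with $\Theta_{ij}\neq0$, and an edge has strength $\rho_{ij}=|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$. Write $\mathrm{nb}(i)$ for the set consisting of $i$ and its neighbors. Let $\mathcal G(d,\rho)$ be the class of all models with maximum degree at most $d$ and edge strengths at least $\rho$. This class has no eigenvalue restrictions.

### A. Related Works

Yao, Wang and Allen [2] introduced MPGraph, which votes over graphs fitted to random minipatches. Their consistency theorem assumes bounded eigenvalues. It also assumes that, on every $n\times m$ minipatch, the unsampled nodes alter the covariances by $O(\sqrt{\log m/n})$. A fixed three-node path violates this condition for large $n$ when its middle node is unsampled. They suggest adaptive sampling as future work.

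Combining minipatches is a missing-data problem. The EM algorithm [3] optimizes a nonconvex likelihood and has no general global guarantee. Efficient methods based on low-dimensional marginals or pairwise moments [4]–[6] control additive error. Relative error then costs a polynomial in the condition number. Graph quilting [1], [7] and inference from erose measurements [8] allow irregular patterns under spectral or structural conditions. Recent computational lower bounds [9] concern missingness that depends on the data.

With complete observations, Misra, Vuffray and Lokhov [10] showed that exhaustive search learns $\mathcal G(d,\rho)$ with no dependence on conditioning. Kelner et al. [11] gave efficient algorithms for walk-summable models. Dasarathy et al. [12] studied adaptive choice of node subsets under further regularity conditions.

**Contributions:** To our knowledge, we give the first polynomial-time estimator for a Gaussian with arbitrary data-independent missing entries whose relative error is bounded independently of the condition number. A second estimator attains the complete-data rate up to $\log\kappa$ and other logarithmic factors (Theorem 1). A vote over either estimate recovers the graph with no assumption on the unsampled nodes (Theorem 2). We then determine how the number of minipatches depends on adaptivity (Theorem 3), and show that learning from adaptively chosen minipatches of size $O(d)$ is NP-hard (Theorem 4).

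## II. Minipatch Ensembling

### A. Review: Minipatch Learning

A minipatch consists of some observations restricted to some nodes. We work with one observation at a time. The $t$th *row* is $x_t=X^{(t)}_{F_t}$, where $F_t\subseteq[M]$ is nonempty and $t\in[N]$. An $n\times m$ minipatch supplies $n$ rows. If an observation belongs to several minipatches, $F_t$ is the union of their node sets. No node set needs to occur twice.

Write $A_t$ for the principal submatrix of $A$ on $F_t$. Let $D\le M^2$ count the pairs $i\le j$ that lie together in some $F_t$. We measure accuracy by

$$\mathrm{err}_t(\hat\Sigma)=\min\big\{1,\ \|\Sigma_t^{-1/2}\hat\Sigma_t\Sigma_t^{-1/2}-I\|_F^2\big\}.$$

Up to absolute constants, this is the squared total variation distance between $\mathcal N(0,\Sigma_t)$ and $\mathcal N(0,\hat\Sigma_t)$ [13].

### B. Ensemble Algorithms

Given $U$ with $U_t\succ0$ for all $t$ in a set of rows $\mathcal T$, define

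$$f_{U,\mathcal T}(V)=\sum_{t\in\mathcal T}\|U_t^{-1/2}(V_t-x_tx_t^T)U_t^{-1/2}\|_F^2 .$$

Let $H_t$ be the positive semidefinite operator on symmetric matrices with $\langle\Delta,H_t\Delta\rangle=\|U_t^{-1/2}\Delta_tU_t^{-1/2}\|_F^2$. Fix $\delta\in(0,1/2)$ and put $\ell=\log(NM/\delta)$.

Minimizing $f$ would work if $U$ were comparable to $\Sigma$. Finding such a $U$ is the difficulty, because underestimating the variance of even one row can give that row enormous weight. Both algorithms therefore approach $\Sigma$ from above.

The first spends a few rows to halve the slack on all the others.

> **Algorithm 1: Staged Ensemble**
>
> 1) Set $U=I$, $\mathcal P=[N]$, $y=\log(4N^2M^2/\delta)$ and $\tau=1/(768y^2)$.
> 2) Repeat $\lceil\log_2\kappa\rceil$ times, or until $\mathcal P$ is empty:
>    - a) Work with symmetric matrices supported on the pairs now observed in $\mathcal P$. Set $A=\frac1{2N}\sum_{t\in\mathcal P}H_t$ and $\mathcal T=\emptyset$.
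>    - b) While some $t\in\mathcal P$ has $\operatorname{tr}(A^{-1}H_t)>\tau$, move $t$ to $\mathcal T$ and add $H_t$ to $A$.
>    - c) Let $\tilde\Sigma$ minimize $f_{U,\mathcal T}$. Replace $U$ by $\tilde\Sigma+U/4$.
> 3) Output a minimizer, to within $1$, of $f_{U,\mathcal P}$ over $\kappa^{-1}I\preceq V\preceq I$.

The second reuses every row at every step and maintains a single upper bound on all of $\Sigma$.

> **Algorithm 2: Cutting Ensemble**
>
> 1) Set $U=I$ and $\beta=C_0D\ell$, for a large absolute constant $C_0$.
> 2) Minimize $f_{U,[N]}$ over $0\preceq V\preceq U$ to within $1$, obtaining the value $\hat f$. Set $\mathcal C=\{0\preceq V\preceq U: f_{U,[N]}(V)\le\hat f+\beta\}$.
> 3) Find one of the following:
>    - a) $V\in\mathcal C$ with $V\succeq U/(16M)$. Output $V$.
>    - b) $P\succeq0$ with $\operatorname{tr}(PU)=1$ and $\operatorname{tr}(PV)\le1/(8M)$ for all $V\in\mathcal C$. Replace $U^{-1}$ by $(1-\frac1{2M})U^{-1}+4P$ and return to Step 2.

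The last step turns an estimate into a graph. For $i\in F$, let $\hat v(i,F)$ be the conditional variance of $X_i$ given $X_{F\setminus i}$ under the estimate.

> **Algorithm 3: Minipatch Vote** (input: $\hat\Sigma$, $\rho$, an integer $b$)
>
> For each node $i$:
> 1) Among the rows containing $i$, keep the $2b+1$ with the smallest $\hat v(i,F_t)$.
> 2) A kept row votes for $j\in F_t\setminus i$ if $\hat v(i,F_t\setminus j)>e^{\rho^2/2}\,\hat v(i,F_t)$.
> 3) Output as neighbors the nodes with more than $b$ votes.

**Relation to Earlier Procedures.** Iterating $U\leftarrow\arg\min f_U$ is Anderson's scoring method [14]. Algorithm 1 combines it with recursive preconditioning [15] and with Auer's staged selection of high-leverage points [16]. The update in Algorithm 2 is a form of ellipsoidal rounding [17]. Selecting neighborhoods by conditional variance follows [10].

### C. Theoretical Analysis

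We use the following assumptions.

**Assumption 1.** The $X^{(t)}$ are i.i.d. $\mathcal N(0,\Sigma)$, and the sets $F_t$ are chosen independently of them.

**Assumption 2.** Scale: $\kappa^{-1}I\preceq\Sigma\preceq I$ for a known, arbitrarily large $\kappa\ge2$.

**Assumption 3.** Minimum edge strength: every edge has $\rho_{ij}\ge\rho$.

The running times in this section count arithmetic operations on real numbers.

**Theorem 1.** *Let Assumptions 1–2 hold. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1 satisfies $\sum_t\mathrm{err}_t(\hat\Sigma)\le CD\ell^3\log\kappa$.*

*(b) Algorithm 2 satisfies $\sum_t\mathrm{err}_t(\hat\Sigma)\le CDM^2\ell$.*

*On these events, both algorithms run in time polynomial in $N$, $M$, $\log\kappa$ and $\log(1/\delta)$.*

All proofs are in the Supplementary Materials. Even with complete rows and $N\ge M^2$, every estimator has worst-case total error $\Omega(M^2)$ [18]. Part (a) is therefore optimal up to logarithmic factors when $\kappa$ is polynomial or quasi-polynomial in $M$. The bound in part (b) does not involve $\kappa$. Neither part requires pairs to be observed with any minimum frequency.

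**Theorem 2.** *(a) Let Assumptions 1–3 hold. Let $\mathcal E$ be either bound in Theorem 1, and set $b=\lfloor100\mathcal E/\rho^4\rfloor$. Suppose that each $\mathrm{nb}(i)$ is contained in at least $3b+1$ of the sets $F_t$. Then Algorithm 3, applied to the corresponding estimate, recovers the graph with probability at least $1-\delta$.*

*(b) Let the $F_t$ be i.i.d., and suppose that some set of $d+1\ge2$ nodes is contained in $F_t$ with probability $q$. Any estimator that succeeds with probability $3/4$ throughout $\mathcal G(d,1/2)$ needs $N\ge1/(2q)$.*

Consider uniformly random node sets of size $m>d$, so that $q=\binom{M-d-1}{m-d-1}/\binom Mm$. By a Chernoff bound, part (a) applies with high probability once $Nq\ge C'M^4\ell/\rho^4$. Our polynomial-time method thus comes within a fixed polynomial in $M$ and $1/\rho$ of the optimal sample size, for every degree and minipatch size. The exponent of its running time does not depend on $d$.

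### D. Practical Considerations

Algorithm 1 uses linear least squares until its final projection, and a very conservative $\kappa$ costs little. Algorithm 2 does not need to know $\kappa$, but it solves semidefinite programs. Both fit up to order $M^2$ parameters, and we make no claim that they match the speed of MPGraph.

## III. Choosing the Minipatches

Now let the learner choose the minipatches in *rounds*, using the data from earlier rounds. Each minipatch has at most $m\le M$ nodes and consists of fresh observations. The number $K$ of minipatches and the total number $N\ge K$ of rows obey fixed bounds that do not depend on $\Sigma$.

**Theorem 3.** *Let $d\ge1$ and $\rho\le1/2$.*

*(a) If $m\ge2d+2$, a scheme with $O(d\log M)$ rounds recovers the graph of every model in $\mathcal G(d,\rho)$ with probability $0.9$, using*
$$N=O\big(d^6\rho^{-4}(M/m)^2\log^2M\big).$$

*(b) If $m\ge d+1$ and $1\le r\le d$, a scheme with $r$ rounds does so using $N=O_{d,\rho}(M^{2+(d-1)/r}\log^2M)$.*

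*(c) Let $B=\lfloor M/(2d+2)\rfloor\ge8$ and $r\ge1$. Every $r$-round scheme that succeeds with probability $1/2$ throughout $\mathcal G(d,\rho)$ has*
$$K\ge\frac1{64d}\,(B/m)^{2+\lfloor(d-1)/r\rfloor}.$$

For fixed $d$, a fully parallel scheme needs order $(M/m)^{d+1}$ minipatches, however many observations each one has. Adaptivity lowers the exponent to $2$, and at least $d$ rounds are needed to do so. When $r$ divides $d-1$ and $m$ is bounded, (b) and (c) match up to logarithms.

The schemes sample from a shrinking pool of unresolved node sets, an idea used by Clarkson [19] and in [20], [21]. Maintaining that pool takes time $M^{O(d)}$. The next result shows that polynomial time is out of reach for small minipatches.

**Theorem 4.** *Fix $C\ge4$ and $\gamma\in(0,1)$. Suppose that a randomized polynomial-time Turing machine, adaptively requesting minipatches of at most $Cd$ nodes, recovers with probability $3/4$ the graph of every model in $\mathcal G(d,1/3)$ that has $d\le M^\gamma$ and satisfies Assumption 2 with $\kappa=3M^34^M$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

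This obstacle is computational, since polynomially many such minipatches suffice by Theorem 3(a). It lies in choosing them, since Theorem 2 finishes the task once the neighborhoods are covered. The proof adapts the connection between exact cover and sparse solutions of linear systems [22], [23].

## IV. Discussion

We have shown that minipatches chosen independently of the data can be combined in polynomial time, with no statistical dependence on conditioning and no assumption on unsampled nodes. Ill-conditioning instead makes it costly to find the informative minipatches, in rounds and in computation.

Several questions remain open. We do not know whether total error $\tilde O(D)$, with no dependence on $\kappa$, is attainable in polynomial time. The trade-off with rounds is not settled for large $m$, or when $r$ does not divide $d-1$. Theorem 4 does not cover minipatches much larger than the degree.

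---

# Supplementary Materials

## A. Theoretical Analysis of the Ensembles

We condition on the sets $F_t$ and write $x_t=\Sigma_t^{1/2}z_t$, with $z_t$ independent standard normal vectors. We use two standard facts.

**(F1)** For symmetric $Q$, standard normal $z$ and $y>0$, with probability at least $1-2e^{-y}$,
$$|z^TQz-\operatorname{tr}Q|\le2\|Q\|_F\sqrt y+2\|Q\|_{op}\,y.$$
See [25, Ch. 2].

**(F2)** Any $s$ real polynomials of degree at most $g$ in $v\ge2$ variables have at most $(50gs)^v$ sign patterns in $\{-,0,+\}^s$ [26, Thm. 6.2.1].

Suppose that $U_t\succeq\Sigma_t$. Then $R_t=U_t^{-1/2}\Sigma_t^{1/2}$ is a contraction. The noise $\xi_t=U_t^{-1/2}(x_tx_t^T-\Sigma_t)U_t^{-1/2}$ satisfies, for every symmetric $W$,

$$\langle W,\xi_t\rangle=z_t^TQz_t-\operatorname{tr}Q,\qquad Q=R_t^TWR_t. \tag{1}$$

We will also use that $0\prec A\preceq cA'$ implies

$$\|A'^{-1/2}\Delta A'^{-1/2}\|_F\le c\,\|A^{-1/2}\Delta A^{-1/2}\|_F. \tag{2}$$

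We begin with least squares under fixed weights.

**Lemma 1.** *Fix a set of rows $\mathcal T$ and matrices $U_t\succeq\Sigma_t$. Restrict all matrices to the pairs observed in $\mathcal T$. Let $H=\sum_{t\in\mathcal T}H_t$, and let $\tilde\Sigma$ minimize $f_{U,\mathcal T}$. For any fixed linear map $\Lambda$ into a Euclidean space and any $y\ge1$, with probability at least $1-2M^2e^{-y}$,*
$$\|\Lambda(\tilde\Sigma-\Sigma)\|^2\le16y^2\operatorname{tr}(\Lambda H^{-1}\Lambda^*).$$

**Proof of Lemma 1:** Put $\Lambda_t\Delta=U_t^{-1/2}\Delta_tU_t^{-1/2}$, so that $H_t=\Lambda_t^*\Lambda_t$ and $\tilde\Sigma-\Sigma=H^{-1}\sum_t\Lambda_t^*\xi_t$. For a unit vector $e$, let $W_t=\Lambda_tH^{-1}\Lambda^*e$. Then
$$\langle e,\Lambda(\tilde\Sigma-\Sigma)\rangle=\sum_t\langle W_t,\xi_t\rangle,\qquad\sum_t\|W_t\|_F^2=\langle e,\Lambda H^{-1}\Lambda^*e\rangle.$$
By (1) and (F1), the square of the first sum is at most $16y^2$ times the second, except with probability $2e^{-y}$. Add these bounds over an orthonormal basis of the range of $\Lambda$, which has at most $M^2$ elements. ∎

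**Proof of Theorem 1(a):** We show by induction that $U_t\succeq\Sigma_t$ for all $t\in\mathcal P$. This holds initially.

Consider one stage. Let $G=\sum_{t\in\mathcal P}H_t$ at its start, and let $H=\sum_{t\in\mathcal T}H_t$. Each move multiplies $\det A$ by at least $1+\tau$, while $G/(2N)\preceq A\preceq(1+\frac1{2N})G$. Hence
$$|\mathcal T|\le 2D\log(2N+1)/\tau=O(D\ell^3).$$
When the moves stop, every remaining row has $H_t\preceq\tau A$. Thus $G\preceq H+N\tau A$, and
$$A=H+G/(2N)\preceq\tfrac32H+\tfrac12A.$$
It follows that $A\preceq3H$. In particular $H$ is invertible, and $\operatorname{tr}(H^{-1}H_t)\le3\tau$ for every remaining row.

The matrix $U$ and the set $\mathcal T$ depend only on the values of rows spent in earlier stages. We may therefore apply Lemma 1 conditionally, with $\Lambda=\Lambda_t$. For each remaining row it gives
$$\|\Lambda_t(\tilde\Sigma-\Sigma)\|_F^2\le48y^2\tau=1/16.$$
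The updated matrix $U'$ then satisfies $\Sigma_t\preceq U'_t\preceq\Sigma_t+U_t/2$, which completes the induction. After the last stage,
$$\Sigma_t\preceq U_t\preceq2\Sigma_t+\kappa^{-1}I\preceq3\Sigma_t\qquad(t\in\mathcal P).$$

The values of the rows in $\mathcal P$ are still unused. Let $\tilde\Sigma$ now minimize $f_{U,\mathcal P}$ without constraints, and put $\|\Delta\|^2=\sum_{t\in\mathcal P}\|\Lambda_t\Delta\|_F^2$. Lemma 1 gives $\|\tilde\Sigma-\Sigma\|\le4y\sqrt D$. Since $f_{U,\mathcal P}(V)-\|V-\tilde\Sigma\|^2$ is constant and $\Sigma$ is feasible in Step 3, we have $\|\hat\Sigma-\Sigma\|\le8y\sqrt D+1$.

By (2), the rows in $\mathcal P$ contribute $O(D\ell^2)$ to the error. Each of the $O(D\ell^3\log\kappa)$ spent rows contributes at most $1$.

Every stage spends at least one row, so Lemma 1 is used at most $N^2$ times. The failure probability is therefore at most $\delta$. Step 2 is linear algebra, and Step 3 is a bounded convex quadratic program. ∎

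Algorithm 2 chooses its weights from the rows that it fits. It needs a bound that holds for all weights at once. The admissible weights can range over arbitrarily many scales, so we count sign patterns instead of covering them directly.

**Lemma 2.** *Write $f_U=f_{U,[N]}$ and $\|\Delta\|_U^2=\sum_t\|U_t^{-1/2}\Delta_tU_t^{-1/2}\|_F^2$. With probability at least $1-\delta$, we have $\sum_t\|z_t\|^2\le2NM/\delta$ and, simultaneously for all $U\succeq\Sigma$ and $0\preceq V\preceq U$,*
$$f_U(V)-f_U(\Sigma)\ge\tfrac12\|V-\Sigma\|_U^2-\beta.$$

**Proof of Lemma 2:** Let $\Delta=V-\Sigma$, so that $-U\preceq\Delta\preceq U$. By (1), the left side equals $\|\Delta\|_U^2-2Z(Q)$, where
$$Z(Q)=\sum_t(z_t^TQ_tz_t-\operatorname{tr}Q_t),\qquad Q_t=\Sigma_t^{1/2}U_t^{-1}\Delta_tU_t^{-1}\Sigma_t^{1/2}.$$
The block diagonal matrix $Q$ with blocks $Q_t$ has $\|Q\|_{op}\le1$ and $\|Q\|_F\le\|\Delta\|_U$.

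With $\Sigma$ fixed, $Q$ depends on $2D$ variables, namely the observed entries of $U$ and $\Delta$. Each entry of $Q_t$ is a polynomial divided by $\det(U_t)^2>0$, and both have degree at most $2M$.

Set $\eta=\delta/(3NM^2)$. Compare each entry of each block with every multiple of $\eta$ in $[-1,1]$. By (F2), these comparisons have $e^{O(D\ell)}$ possible joint outcomes. Choose one admissible representative $Q^\circ$ for each outcome. This choice does not depend on the data. Every $Q$ is within $\eta$ of its representative entrywise, so $\|Q^\circ\|_F\le\|\Delta\|_U+1$.

By (F1), there is $y=O(D\ell)$, $y\ge1$, such that with probability $1-\delta/2$ every representative satisfies $|Z(Q^\circ)|\le2\sqrt y\,\|Q^\circ\|_F+2y$. By Markov's inequality, $\sum_t\|z_t\|^2\le2NM/\delta$ with probability $1-\delta/2$. In that case
$$|Z(Q)-Z(Q^\circ)|\le\eta M\sum_t(\|z_t\|^2+1)\le1.$$
On both events,
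$$2|Z(Q)|\le4\sqrt y\,\|\Delta\|_U+10y\le\tfrac12\|\Delta\|_U^2+18y.$$
Choose $C_0$ so that $\beta\ge18y$. ∎

**Proof of Theorem 1(b):** Work on the event of Lemma 2. Suppose that $U\succeq\Sigma$, as holds initially. The lemma gives $f_U(\Sigma)\le\hat f+\beta$, and also $\hat f\le f_U(\Sigma)+1$ by definition. Therefore

$$\Sigma\in\mathcal C,\qquad\|V-\Sigma\|_U^2\le4\beta+2\quad\text{for all }V\in\mathcal C. \tag{3}$$

*Step 3 can be carried out.* By the minimax theorem,
$$\max_{V\in\mathcal C}\lambda_{\min}(U^{-1/2}VU^{-1/2})=\min_{P\succeq0,\ \operatorname{tr}(PU)=1}\ \max_{V\in\mathcal C}\operatorname{tr}(PV).$$
Solve both sides to accuracy $1/(100M)$. We obtain alternative (a) if the common value is at least $1/(10M)$, and alternative (b) otherwise.

In the coordinates $U^{-1/2}VU^{-1/2}$, the set $\mathcal C$ lies between $0$ and $I$. There $f_U$ has a Lipschitz constant polynomial in $NM/\delta$. Moving the point found in Step 2 slightly toward $I/2$ gives a ball in $\mathcal C$ of inverse polynomial radius. The ellipsoid method [17] therefore solves these programs in polynomial time.

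*The upper bound is preserved.* In alternative (b), (3) gives $\operatorname{tr}(P\Sigma)\le1/(8M)$. The new matrix $U'$ satisfies
$$\lambda_{\max}(\Sigma^{1/2}U'^{-1}\Sigma^{1/2})\le1-\tfrac1{2M}+4\operatorname{tr}(P\Sigma)\le1.$$
Hence $U'\succeq\Sigma$.

*The algorithm stops.* The matrix $U^{1/2}PU^{1/2}$ is positive semidefinite with trace one, so
$$\frac{\det U}{\det U'}=\det\Big((1-\tfrac1{2M})I+4U^{1/2}PU^{1/2}\Big)\ge5\,(1-\tfrac1{2M})^M\ge\tfrac52 .$$
Since $\det U\ge\det\Sigma\ge\kappa^{-M}$, there are $O(M\log\kappa)$ updates.

*The output is accurate.* It satisfies $U\preceq16MV$. Put $a_t=\|V_t^{-1/2}\Sigma_tV_t^{-1/2}-I\|_F$. By (2) and (3),
$$\sum_ta_t^2\le256M^2(4\beta+2).$$
Finally, $\mathrm{err}_t(V)\le4a_t^2$. This is trivial when $a_t>1/2$. Otherwise it follows by applying $|\lambda^{-1}-1|\le2|\lambda-1|$ to eigenvalues $\lambda\ge1/2$. ∎

We now turn to graph selection. Call an estimate of $\Sigma_F$ *accurate* if it lies between $(1-\rho^2/10)\Sigma_F$ and $(1+\rho^2/10)\Sigma_F$.

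**Lemma 3.** *Suppose that $\mathrm{nb}(i)\subseteq F$ and that the estimate on $F$ is accurate. Then the test in Step 2 of Algorithm 3 selects exactly the neighbors of $i$. Moreover, $\hat v(i,F)<\hat v(i,F')$ for any accurately estimated $F'\ni i$ that omits a neighbor of $i$.*

**Proof of Lemma 3:** The true conditional variance equals $1/\Theta_{ii}$ when all neighbors are included. If a neighbor $j$ is omitted, it is at least
$$\operatorname{Var}(X_i\mid X_{[M]\setminus\{i,j\}})=\frac1{\Theta_{ii}(1-\rho_{ij}^2)}\ge\frac{e^{\rho^2}}{\Theta_{ii}}.$$
A conditional variance is a minimum of the covariance quadratic form over an affine set. Accuracy therefore changes its logarithm by at most $\rho^2/9$. Both claims follow. ∎

**Proof of Theorem 2(a):** At most $b$ rows have $\mathrm{err}_t>\rho^4/100$, and all other rows are accurately estimated. So at least $2b+1$ accurate rows contain $\mathrm{nb}(i)$. By Lemma 3, every accurate row that is kept contains $\mathrm{nb}(i)$ and votes correctly. At least $b+1$ of the $2b+1$ kept rows are accurate. ∎

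## B. Adaptive Schemes

Put $k=d+1$. It suffices to estimate $\Sigma_S$ accurately for every set $S$ of $k$ nodes. By Lemma 3, we can then choose $S\ni i$ minimizing $\hat v(i,S)$ and apply the test in Algorithm 3.

Both schemes keep a *pool* of sets that have not yet been estimated. Initially it contains all $k$-sets. We use the standard fact that twice the sample covariance of $O(k+\log(1/\delta'))$ rows on $S$ lies between $\Sigma_S$ and $4\Sigma_S$ with probability $1-\delta'$. The next lemma is the sampling argument of [20].

**Lemma 4.** *Let $A_0,\dots,A_L$ be i.i.d. positive semidefinite operators in dimension $n$. Then $A_0\preceq\sum_{l=1}^LA_l$ with probability at least $1-2n/(L+1)$.*

**Proof of Lemma 4:** Let $T=\sum_{l=0}^LA_l$, with pseudoinverse $T^+$. By symmetry, $\mathbb E\operatorname{tr}(T^+A_0)\le n/(L+1)$. Whenever this trace is at most $1/2$, we have $A_0\preceq T/2$. Apply Markov's inequality. ∎

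**Proof of Theorem 3(a):** Set $L=4M$, $h=\lfloor m/(2k)\rfloor$ and $\eta=\rho^2/400$. Each iteration has two rounds.

*First round.* Draw $S_1,\dots,S_L$ independently and uniformly from the pool. Pack $h$ of them into each minipatch, and use $O(k+\log M)$ rows per minipatch to obtain $\Sigma_{S_l}\preceq U_l\preceq4\Sigma_{S_l}$. Let $A_l$ be $U_l^{-1}$ padded with zeros to size $M\times M$, and put $A=\sum_lA_l$. Note that $A_l\Sigma A_l\preceq A_l$.

In this iteration we consider only sets $S$ with $\mathbb R^S\subseteq\operatorname{range}(A)$. For these, define $\Gamma_S=(A^+)_S$ and $G_S=\Sigma_S+\Gamma_S$. The matrix $\Gamma_S$ is known.

*Second round.* For each fresh observation $X$, draw independent uniform indices $l_1,\dots,l_{2h}\in[L]$. Observe $X$ on the union of the corresponding sets, which has at most $m$ nodes. Compute
$$Y=\frac Lh\sum_{j=1}^{h}A^+A_{l_j}X,\qquad Y'=\frac Lh\sum_{j=h+1}^{2h}A^+A_{l_j}X.$$
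Given $X$, the vectors $Y_S$ and $Y'_S$ are independent with mean $X_S$. Thus $\mathbb E\,Y_SY_S'^T=\Sigma_S$. For $u\in\mathbb R^S$,
$$\mathbb E[(u^TY)^2\mid X]\le(u^TX)^2+\frac Lh\sum_l(u^TA^+A_lX)^2.$$
The right side is a nonnegative Gaussian quadratic form with mean at most $(L/h)\,u^TG_Su$. Its second moment is at most three times its squared mean. By conditional independence and Cauchy–Schwarz,
$$\mathbb E\,\|G_S^{-1/2}Y_SY_S'^TG_S^{-1/2}\|_F^2\le3k^2(L/h)^2.$$

On positive definite matrices, let $\operatorname{dist}(G,G')$ be the least $s$ with $e^{-s}G\preceq G'\preceq e^sG$. This is a metric. Average $\lceil48k^2(L/h)^2/\eta^2\rceil$ copies of $Y_SY_S'^T$, symmetrize, and add $\Gamma_S$. By Chebyshev's inequality, the result is within distance $\eta$ of $G_S$ with probability at least $3/4$.

Form $O(k\log M)$ independent such estimates, using the same rows for all $S$. Let $\hat G_S$ be one that is within $2\eta$ of more than half of them. With high probability, such an estimate exists and satisfies $\operatorname{dist}(\hat G_S,G_S)\le3\eta$, simultaneously for all $S$.

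*Removing sets.* If $\hat G_S\succeq\frac98\Gamma_S$, remove $S$ from the pool and record the estimate $\hat G_S-\Gamma_S$. In that case $G_S\succeq\frac{11}{10}\Gamma_S$, so $G_S\preceq11\Sigma_S$. The relative error is at most $11(e^{3\eta}-1)\le\rho^2/10$, and the recorded estimate is accurate.

Apply Lemma 4 to the padded matrices $\Sigma_S^{-1}$. A uniform $S$ from the pool satisfies $\Sigma_S^{-1}\preceq\sum_l\Sigma_{S_l}^{-1}\preceq4A$ with probability at least $1/2$. This implies $\mathbb R^S\subseteq\operatorname{range}(A)$ and $\Gamma_S\preceq4\Sigma_S$. Then $G_S\succeq\frac54\Gamma_S$, so $S$ is removed.

Count the pool as empty after any failure of the concentration bounds. Its expected size then halves in each iteration. With suitable constants, after $O(k\log M)$ iterations the pool is empty and no failure has occurred, with probability at least $0.9$. Since $L/h\le16kM/m$, the number of rows is as claimed. ∎

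**Proof of Theorem 3(b):** Let $L=\lceil40dM^{2+(d-1)/r}\rceil$ and $\eta=\rho^2/100$. In each of the first $r-1$ rounds, draw $S_1,\dots,S_L$ independently and uniformly from the pool. Request $2n$ rows on each, where $n=C_{d,\rho}\log^2M$ for a large constant.

Use half of the rows to obtain $\Sigma_{S_l}\preceq U_l\preceq4\Sigma_{S_l}$. Use the other half for the least squares estimate $\tilde\Sigma$ with these weights. If all pairs of a set $S$ have been observed in this round, define a Euclidean norm on symmetric matrices indexed by $S$:
$$|Q|_S^2=\min_{\Delta:\ \Delta_S=Q}\ \sum_l\|U_l^{-1/2}\Delta_{S_l}U_l^{-1/2}\|_F^2 .$$
This is a quotient norm on a space of dimension at most $k^2$. For the map $\Delta\mapsto\Delta_S$, the trace in Lemma 1 is therefore at most $k^2/n$. With high probability, $|\tilde\Sigma_S-\Sigma_S|_S\le\eta$ for all such $S$.

Remove $S$ from the pool and record $\tilde\Sigma_S$ if $\tilde\Sigma_S\succ0$ and
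$$\|\tilde\Sigma_S^{-1/2}Q\tilde\Sigma_S^{-1/2}\|_F\le8|Q|_S\quad\text{for all }Q.$$
Then $\Sigma_S$ lies between $(1\pm8\eta)\tilde\Sigma_S$, so the recorded estimate is accurate.

Apply Lemma 4 to the quadratic forms $\Delta\mapsto\|\Sigma_S^{-1/2}\Delta_S\Sigma_S^{-1/2}\|_F^2$. Except with probability $2M^2/L$, the form of a uniform $S$ is dominated by the sum of the sampled forms. In that case all pairs of $S$ are observed, and (2) gives
$$\|\Sigma_S^{-1/2}Q\Sigma_S^{-1/2}\|_F\le4|Q|_S\quad\text{for all }Q.$$
Hence $\tilde\Sigma_S\succeq\Sigma_S/2$, and by (2) again $S$ is removed.

By Markov's inequality, each round shrinks the pool by a factor $M^{(d-1)/r}$, except with probability $1/(20d)$. After $r-1$ rounds, at most
$$M^{d+1-(r-1)(d-1)/r}=M^{2+(d-1)/r}$$
sets remain. In the last round, estimate each of them by the sample covariance of $n$ rows. For large $C_{d,\rho}$, all concentration failures together have probability at most $1/20$. ∎

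## C. Lower Bounds

Fix $\epsilon\in(0,1)$. A *chain* of length $h\le d$ is a list of distinct nodes $v_0,\dots,v_h$ whose *root* $v_0$ satisfies
$$X_{v_0}=\sum_{j=1}^h\epsilon^{j-1}X_{v_j}+\epsilon^hZ.$$
We consider models made of disjoint chains. All non-root nodes and all noises $Z$ are independent standard normals. If a node set $F$ contains the root, its *prefix* of the chain is the longest list $v_0,\dots,v_a$ contained in $F$.

**Lemma 5.** *Such a model belongs to $\mathcal G(d,1/2)$, and each chain is a clique. The law of $X_F$ is within total variation distance $\epsilon M$ of a law determined by $F$ and its prefixes.*

**Proof of Lemma 5:** Let $w=(1,-1,-\epsilon,\dots,-\epsilon^{h-1})$. The precision matrix of a chain is
$$\operatorname{diag}(0,1,\dots,1)+\epsilon^{-2h}ww^T.$$
Its $j$th diagonal entry is at most $2\epsilon^{-2h}w_j^2$. Thus every pair in the chain has strength at least $1/2$.

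Suppose that the prefix ends at $a<h$. Then
$$X_{v_0}-\sum_{j=1}^{a}\epsilon^{j-1}X_{v_j}=\epsilon^a(X_{v_{a+1}}+\epsilon\zeta),$$
where $\zeta$ has variance at most $h$. The variable $X_{v_{a+1}}$ is unobserved, and it is independent of $\zeta$ and of all other observed nodes. Dropping $\zeta$ therefore changes the law by at most $\epsilon\,\mathbb E|\zeta|\le\epsilon h$.

What remains is independent noise of variance $\epsilon^{2a}$, exactly as when $a=h$. Add these bounds over the chains. ∎

**Proof of Theorem 2(b):** Place a chain of length $d$ on the given set. Compare this model with the one in which the chain is cut to length $d-1$. Their graphs differ, but their prefixes agree on every row that does not contain the whole set.

By Lemma 5, the two data distributions are within total variation distance $Nq+2N\epsilon M$. Success with probability $3/4$ on both requires distance at least $1/2$. Let $\epsilon\to0$. ∎

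**Proof of Theorem 3(c):** Fix $B$ roots and $d$ further disjoint layers of $2B$ nodes each. For each $j$ independently, assign distinct nodes $v_j$ of layer $j$ to the roots uniformly at random. This gives $B$ disjoint chains of length $d$.

Take $\epsilon=1/(8NM)$. By Lemma 5, the scheme can be simulated from the prefixes of its minipatches alone, and the simulation succeeds with probability at least $3/8$. Fix its internal randomness so that this remains true over the random chains. Put
$$t=\lceil d/r\rceil,\qquad a_j=(j-1)(t-1),\qquad\mu=m/B.$$
Then $a_j+t\le d$ for all $j\le r$.

Pick one chain uniformly at random. Say that it is *hit* in round $j$ if a minipatch of that round contains $v_0,\dots,v_{a_j+t}$. Let run $a$ denote the simulation in which this chain's prefixes are always reported only up to $v_a$.

Given the other chains and $v_0,\dots,v_a$, run $a$ is fixed. The remaining nodes of the chain are independent, and each is uniform over more than $B$ choices. Success requires one of three events.

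1) *The root lies in more than $8K\mu$ minipatches.* The minipatches have at most $Km$ nodes in total, so this has probability at most $1/8$.

2) *Event 1 fails and the chain is hit.* Suppose that the first hit occurs in round $j$. For $j'<j$ we have $a_{j'}+t\le a_j+1$, so no earlier prefix extended beyond $v_{a_j}$. The minipatches requested through round $j$ are therefore those of run $a_j$. Hence, for some $a\le d-t$, one of the first $8K\mu$ minipatches containing the root in run $a$ also contains $v_{a+1},\dots,v_{a+t}$. This has probability at most $8dK\mu^{t+1}$.

3) *The chain is never hit and the output is correct.* No minipatch contains the whole chain, so the output is that of run $d-1$. It is correct for at most one value of $v_d$. This has probability at most $1/B\le1/8$.

We conclude that $8dK\mu^{t+1}\ge1/8$. Finally, $t+1=2+\lfloor(d-1)/r\rfloor$. ∎

For the last theorem we use the following result of [24], in the form stated in [23]. For every constant $c>1$, given a set system and an integer $k$, it is NP-hard to distinguish two cases:

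- some $k$ of the sets partition the universe;
- every cover of the universe has at least $ck$ sets.

**Proof of Theorem 4:** Take $c=2C+1$ and an instance with nonempty sets $A_1,\dots,A_s$ over an ordered universe. We may assume that $k\ge2$ and that every element lies in some set. Put $d=k+2$, so that $Cd<ck$.

*The model.* For each element $e$, create a node $g_{e,0}\sim\mathcal N(0,1)$. Create further nodes by
$$g_{e,j}=g_{e,j-1}+\epsilon Z\quad(1\le j\le s),\qquad p_{e,j}=p_{e^-,j}+g_{e,j}+\epsilon Z\quad(e\in A_j).$$
Here $e^-$ is the element preceding $e$ in $A_j$, and that term is omitted for the first element. The $g_{e,0}$ and all occurrences of $Z$ are independent standard normals. Let $p_j$ be the last partial sum for $A_j$.

Add one further node $w$. Then add independent standard normal nodes until $d\le M^\gamma$, and set $\epsilon=2^{-M}$. If $J$ indexes a partition by $k$ sets, define
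$$w=\sum_{j\in J}p_j+\epsilon Z .$$

Each equation above contributes $\epsilon^{-2}uu^T$ to the precision matrix, where $u$ has entries $\pm1$ on the nodes of that equation and zeros elsewhere. Two nodes share at most one equation, and each node occurs in at most three. A node $g_{e,0}$ occurs in only one, and has an additional diagonal term $1$.

Thus nonzero off-diagonal entries have magnitude $\epsilon^{-2}$, and diagonal entries are at most $3\epsilon^{-2}$. Degrees are at most $\max\{4,k+2\}=d$. The model therefore belongs to $\mathcal G(d,1/3)$.

Each node has variance at most $M$, and $\operatorname{tr}\Theta\le3M4^M$. Dividing all variables by $M$ gives Assumption 2 with the stated $\kappa$.

*The reduction.* Label $p_{e,j}$ by $A_j$, and label $g_{e,j}$ by any set containing $e$. Run the learner.

- If the labels of a requested minipatch cover the universe, accept.
- Otherwise answer the request by simulation, to the polynomially many digits that the learner can read. In place of $w$, use $w'=\sum_eg_{e,0}$. This does not require knowing $J$.
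- When the learner stops, accept if it gives $w$ at most $k$ neighbors and their labels cover the universe.

Acceptance exhibits a cover with fewer than $ck$ sets, so it never occurs in the second case.

In the first case, $w=w'+\epsilon\zeta$, where $\zeta$ is a sum of at most $M$ distinct noises $Z$. The labels of any answered request miss some element $e$. No requested node other than $w$ then depends on $g_{e,0}$. Condition on all the independent variables except $g_{e,0}$. Both $w$ and $w'$ have variance one, and their means differ by $\epsilon\zeta$.

Each simulated row is therefore within total variation distance $\epsilon\sqrt M$ of a true row. Over polynomially many rows, the total distance is $o(1)$. With probability at least $3/4-o(1)$, either a request yields a cover or the learner outputs the true neighbors $\{p_j:j\in J\}$ of $w$. The reduction accepts in both events. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
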